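# Deterministic Sampling on Projected Polytopes Is Equivalent to Quasi-Polynomial Derandomization

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirrored Stein methods approximate constrained distributions with deterministic particle updates and assess the result with a computable discrepancy. We determine what dimension-efficient guarantees for these two tasks would require. Our targets are standard Gaussians restricted to polytopes in $\mathbb R^d$ that are given as projections of polyhedra. A single particle at the mode estimates every coordinate mean within $\sqrt d$. We prove that, for any fixed $\gamma\in(0,1/2)$, error $d^{1/2-\gamma}$ is attainable in deterministic quasi-polynomial time if and only if all of promise-BPP can be derandomized in quasi-polynomial time. The same equivalence holds for approximating the volume of these polytopes, within $1+\epsilon$ or within $\exp(d^{1-\gamma})$. Certifying a particle set is equivalent to the nondeterministic form of this derandomization. Hence a computable, attainable Stein discrepancy with quasi-polynomial Stein factors on this class would imply $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$. The main tool is a linear program of quasi-polynomial size that evaluates any Boolean circuit while at most doubling the error in its input.

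## 1 Introduction

Particle methods aim to replace random sampling with a small set of well-placed points. Stein variational gradient descent (SVGD; Liu & Wang, 2016) moves its points deterministically, and Stein discrepancies (Gorham & Mackey, 2015; 2017) measure their quality without drawing from the target. Shi, Liu & Mackey (2022) carried both ideas to constrained domains using mirror maps, with the truncated Gaussians of post-selection inference as a leading application.

Their analysis has two steps. The updates drive a mirrored kernel Stein discrepancy (MKSD) to zero, and a vanishing MKSD forces weak convergence. The second step is qualitative. It leaves open whether some mirror map and kernel give guarantees that scale with dimension comparably to those of Markov chain Monte Carlo, which samples truncated Gaussians in polynomial time.

We show that, for domains described by linear programs, this question is tied to the derandomization of all efficient computation. The targets are standard Gaussians restricted to well-rounded projected polytopes, and efficiency means quasi-polynomial time. We prove two equivalences.

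- An efficient deterministic sampler that improves on the one-particle error bound by a fixed power of $d$ exists exactly when promise-BPP has efficient deterministic algorithms.
- An efficient test that certifies such an improvement exists exactly when promise-BPP has efficient nondeterministic algorithms.

The second statement holds however the particles were produced, so it also applies to the two-step analysis of randomly initialized samplers.

In Sec. 3 we construct an error-tolerant linear program for an arbitrary circuit. In Sec. 4 we prove the equivalence for sampling, volume and Gaussian width, and give a weaker hardness result for spectrahedra that uses no projection. We treat discrepancies in Sec. 5 and discuss limitations in Sec. 6.

**Related work.** Finite-particle rates for SVGD in kernel Stein discrepancy were obtained by Shi & Mackey (2023) and sharpened by Banerjee et al. (2024), whose bounds are polynomial in $d$. We study the remaining step, from a small discrepancy to accurate marginals. Cui et al. (2024) obtain dimension-free marginal bounds under locality assumptions, which we do not make.

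Randomized algorithms approximate volume in polynomial time (Dyer et al., 1991). Deterministic algorithms cannot do so from a membership oracle (Elekes, 1986; Bárány & Füredi, 1987), but those lower bounds do not apply to algorithms that read a description of the body. For explicit bodies, deterministic algorithms are known with exponential approximation factors or for special families (Barvinok & Rudelson, 2021; Barvinok, 2026; Gunluk, 2026). We know of no earlier equivalence with general derandomization for such a class. Kabanets & Impagliazzo (2004) proved an analogous implication for polynomial identity testing, whose derandomization yields circuit lower bounds.

The closest predecessor of our linear program is that of Avis et al. (2019). They evaluate a circuit by maximizing a linear function that gives its output a small weight. Their program has polynomial size, but their general bound on the weight is exponentially small, which is too small to affect an approximate integral. Hrubeš (2020) has a related bound on nonnegative rank. We obtain a constant weight at quasi-polynomial size.

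The ingredients of the construction are classical: multilinear extensions (Babai et al., 1991), restriction to curves (Gemmell & Sudan, 1992), computation on encoded data (Spielman, 1996), and locally consistent distributions as in LP decoding (Feldman et al., 2005).

## 2 Background: Lifted Domains and Derandomization

A *lifted domain* is a set
$$\Theta=\{\theta\in\mathbb R^d:\ A\theta+A'u\le a\text{ for some }u\}$$
with rational data $(A,A',a)$ of total bit length $N\ge d$. We require that $\Theta$ contain the centered unit ball and lie in the centered ball of radius $3\sqrt d$. Membership in $\Theta$ is a linear program. The target $p_\Theta$ is the standard Gaussian conditioned on $\Theta$.

**Example 1 (A selective distribution).** Let $Y\sim\mathcal N(0,I)$, and let $\hat\beta$ minimize
$$\tfrac12\|Y-\beta\|_2^2+\max_{\theta\in\Theta}\theta^\top\beta .$$
Then $\hat\beta=0$ exactly when $Y\in\Theta$. So $p_\Theta$ is the null law of the data given that this polyhedral penalty selects nothing. When $\Theta$ is a cube, the penalty is that of the Lasso.

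We identify a particle set with its empirical measure $q$. We measure error by the largest Wasserstein distance between coordinate marginals,
$$\rho(q,p)\triangleq\max_{j\le d}W_1(q_j,p_j).$$
Since $0\in\Theta$, the divergence theorem applied to $\theta e^{-\|\theta\|_2^2/2}$ gives $\mathbb E_{p_\Theta}\|\theta\|_2^2\le d$. One particle at the mode therefore achieves
$$\rho(\delta_0,p_\Theta)\le\sqrt d. \tag{1}$$

An algorithm is *efficient* if it runs in time $\exp(\log^{O(1)}N)$ on inputs of length $N$. When an accuracy $\epsilon$ is given, $N$ is replaced by $N/\epsilon$. Efficient algorithms are closed under composition.

Circuits have fan-in two, and their size $S$ counts inputs and gates. For $f:\{\pm1\}^r\to\{\pm1\}$, write $\bar f$ for its average. The following problem is complete for promise-BPP, the class of promise problems solvable in randomized polynomial time.

> **GAP.** Given a circuit computing $f$ with $|\bar f|\ge1/3$, decide whether $\bar f>0$.

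A nondeterministic algorithm for GAP has an accepting run when $\bar f\ge1/3$ and none when $\bar f\le-1/3$.

We use three published results.

- **(F1)** Given a membership oracle for a convex body between the two balls above, a randomized algorithm approximates its volume within a factor $1+\epsilon$, with probability $0.99$, in time $\mathrm{poly}(d/\epsilon)$ (Dyer et al., 1991).
- **(F2)** In the same setting, a randomized algorithm samples the restricted standard Gaussian to accuracy $\eta$ in time $\mathrm{poly}(d/\eta)$ (Lovász & Vempala, 2007). In finite precision, this means that its output can be coupled to lie within $\eta$ of an exact draw with probability at least $1-\eta$.
- **(F3)** If $\mathsf{NEXP}\subseteq\mathsf{P/poly}$, then $\mathsf{NEXP}=\mathsf{MA}$ (Impagliazzo et al., 2002).

## 3 Error-Tolerant Lifts of Circuits

The usual linear relaxation of a circuit has one variable for each wire. It is exact on Boolean inputs, but the errors entering a gate can add. A small input error may therefore grow exponentially with depth. Our first result, proved in App. A.1, removes this growth.

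**Theorem 1 (Error-tolerant lift).** *Given a circuit of size $S$ computing $f:\{\pm1\}^r\to\{\pm1\}$, one can deterministically write down, in time $S^{O(\log S)}$, linear inequalities defining a polytope*
$$P\subseteq[-1,1]^r\times[-1,1]\times[-1,1]^J$$
*with the following properties for every $z\in\{\pm1\}^r$.*

1. *Some point of $P$ has the form $(z,f(z),u)$.*
2. *Every $(y,o,u)\in P$ satisfies $|o-f(z)|\le2\|y-z\|_1$.*

The program stores the wire values as a low-degree polynomial and keeps a distribution for each of its evaluations. A gate needs three evaluations at once, and obtains them from a distribution over polynomials on a curve through the three points. A wrong polynomial is wrong almost everywhere on that curve. The three errors must therefore occur almost together, so their probabilities do not add.

Theorem 1 determines the value of a linear program over $P$. For $x\in\mathbb R^r$ and $c\in\mathbb R$, let
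$$h(x,c)\triangleq\max_{(y,o,u)\in P}\ (x^\top y+co).$$
With $z=\operatorname{sign}x$, we have $x^\top y=\|x\|_1-\sum_i|x_i||y_i-z_i|$. Hence
$$\big|h(x,c)-\|x\|_1\big|\le|c|,\qquad h(x,c)=\|x\|_1+cf(\operatorname{sign}x)\ \text{ if }\min_i|x_i|\ge2|c|. \tag{2}$$
So a convex function can record $f$ on most of the cube with inverse-polynomial amplitude. The next definition isolates this property.

**Definition 1 (Convex encoding).** Let $0<\delta\le1/100$. A *$\delta$-encoding* of $f$ is a pair of convex functions $H_\pm=b+\delta e_\pm$ on $[-1,1]^r$ such that:

- $b$ takes values in $[0,1/2]$ and depends only on $(|x_1|,\dots,|x_r|)$;
- $|e_\pm|\le2$ everywhere;
- $|e_\pm(x)\mp f(\operatorname{sign}x)|\le1/100$ whenever $\min_i|x_i|\ge1/(200r)$.

For a weaker model of computation, encodings exist without auxiliary variables. A *branching program* is a directed acyclic graph with a start node. Each internal node reads an input bit to choose its successor, and the sinks are labeled $\pm1$. Bits may be read repeatedly, so these programs simulate Boolean formulas with polynomial overhead. A *spectrahedron* is the solution set of a linear matrix inequality.

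**Proposition 2 (Explicit encodings).** *The following can be constructed deterministically.*

1. *From a circuit of size $S$, in time $S^{O(\log S)}$: an encoding with $b(x)=\|x\|_1/(2r)$ and $\delta=1/(800r^2)$ whose epigraphs are projections of polyhedra.*
2. *From a branching program of size $S\ge r$, in time $\mathrm{poly}(S)$: an encoding with $b(x)=\|x\|_2^2/(2r)$ and $\delta\ge1/\mathrm{poly}(S)$ whose epigraphs are spectrahedra.*

The proof is in App. A.2.

## 4 Deterministic Sampling and Derandomization

### 4.1 From circuits to truncated Gaussians

We use an encoding to perturb the floor and ceiling of a convex body. Over the orthant with sign pattern $z$, both move by about $\delta f(z)$, so the Gaussian mean moves in the direction of $\bar f$. A product of copies then amplifies this shift almost to the limit set by (1). The details are in App. A.3.

**Theorem 3 (Reduction).** *Fix $\gamma\in(0,1/2)$. From a circuit of size $S$ with $r$ inputs, one can deterministically construct, in time $S^{O(\log S)}$, lifted domains $\Theta,\Theta'$ of dimension $d\le(2r)^{O(1/\gamma)}$ and a rational $v_0>0$ with the following property. If $|\bar f|\ge1/3$ and $\sigma=\operatorname{sign}\bar f$, then*
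$$\sigma\,\mathbb E_{p_\Theta}[\theta_1]>d^{1/2-\gamma}\qquad\text{and}\qquad\sigma\log\frac{\operatorname{vol}\Theta'}{v_0}>d^{1-\gamma}.$$
*For a branching program of size $S\ge r$, the same inequalities hold for spectrahedra $\Theta,\Theta'$ that lie between the same two balls and are constructed in time $\mathrm{poly}(S)$.*

In particular, a deterministic polynomial-time algorithm for either quantity on spectrahedra, at these accuracies, would solve GAP in polynomial time for all branching programs and Boolean formulas.

### 4.2 The equivalence

For lifted domains the reduction has a converse, proved in App. A.4.

**Theorem 4 (Completeness of deterministic sampling).** *Fix $\gamma\in(0,1/2)$. If one of the following problems has an efficient deterministic algorithm, then all of them do.*

- **(a)** *GAP.*
- **(b)** *Given a lifted domain and $\epsilon\in(0,1)$, output $O(\epsilon^{-2}\log 2d)$ particles in $\Theta$ with $\rho(q,p_\Theta)\le\epsilon$.*
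- **(c)** *Given a lifted domain, estimate $\mathbb E_{p_\Theta}[\theta_1]$ within $d^{1/2-\gamma}$.*
- **(d)** *Given a lifted domain and $\epsilon\in(0,1)$, estimate its volume within a factor $1+\epsilon$.*
- **(e)** *Given a lifted domain, estimate its volume within a factor $\exp(d^{1-\gamma})$.*
- **(f)** *Given $\epsilon\in(0,1)$ and a nonempty bounded polytope $Q=\{v:Av\le a\}$, estimate its Gaussian width $w(Q)=\mathbb E\max_{v\in Q}g^\top v$, where $g\sim\mathcal N(0,I)$, within a factor $1+\epsilon$.*

Problem (f) involves no projection. The equivalence of (b) and (c) shows that a sampler that barely improves on (1) can be converted into one of any accuracy. The theorem places no restriction on the form of the sampler. It covers mirrored SVGD and Stein variational mirror descent under any efficiently computable mirror map, kernel and deterministic initialization.

## 5 Convergence Guarantees

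A randomly initialized sampler is outside the scope of Theorem 4. However, if it is analyzed through a discrepancy, the proof shows that every particle set with small discrepancy is accurate. Such a statement turns a particle set into a certificate.

**Definition 2 (Quality test).** A *quality test with tolerance $\tau$* is a deterministic algorithm that receives a lifted domain $\Theta$, a rational particle set $q$ and an auxiliary string. It must satisfy two conditions.

- Whenever it accepts, $\rho(q,p_\Theta)\le\tau$.
- For every $\Theta$, it accepts some particle set with some auxiliary string.

Its running time, which includes reading $q$, is measured in terms of the domain alone.

The next two results are proved in App. A.5.

**Theorem 5 (Completeness of certification).** *Fix $\gamma\in(0,1/2)$. The following are equivalent.*

1. *GAP has an efficient nondeterministic algorithm.*
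2. *There is an efficient quality test with tolerance $1/N$.*
3. *There is an efficient quality test with tolerance $d^{1/2-\gamma}$.*

*Moreover, $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$ follows if a test with tolerance $d^{1/2-\gamma}$, or a deterministic algorithm for (c) or (e), runs in time $\exp(d^{o(1)}+\log^{O(1)}N)$.*

**Corollary 6 (Stein factors imply circuit lower bounds).** *Suppose each lifted domain is assigned a discrepancy $D_\Theta\ge0$ on rational particle sets in its interior, for example the MKSD of some mirror map and kernel. Suppose that the following hold for constants $C,\alpha>0$ independent of the domain.*

1. *Computability: $D_\Theta(q)$ can be approximated within $\epsilon$ from $(\Theta,q)$ by an efficient deterministic algorithm.*
2. *Attainability: for each $\epsilon\in(0,1/2)$, some $q$ of bit length at most $\exp(C\log^C(N/\epsilon))$ has $D_\Theta(q)\le\epsilon$.*
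3. *Control: $\rho(q,p_\Theta)\le\exp(C\log^CN)\,D_\Theta(q)^\alpha$ for all $q$.*

*Then GAP has an efficient nondeterministic algorithm, and $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$.*

The first two conditions are the design goals of a kernel Stein discrepancy. The third is a quantitative counterpart, for coordinate marginals only, of the convergence control in Shi et al. (2022, Thm. 8).

## 6 Discussion

For Gaussians on lifted domains, placing particles deterministically and certifying them are each equivalent to a general derandomization statement. The difficulty arises even though the target is strongly log-concave, the domain is well rounded, and only one coordinate mean is required.

The results have three limitations.

1. They are equivalences, not impossibility theorems. Standard hardness assumptions give a polynomial-time algorithm for GAP (Impagliazzo & Wigderson, 1997), and then the samplers and tests above exist. Proving their guarantees unconditionally would prove new circuit lower bounds.
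2. Theorem 1 has quasi-polynomial size, so we do not obtain an equivalence at polynomial time. A lift constructible in polynomial time, with a polynomial in place of the factor $2$, would give one.
3. We prove no hardness for sampling or volume on polytopes given by their facets. This includes the orthant and simplex in the experiments of Shi et al. (2022). Those domains remain natural candidates for dimension-efficient Stein guarantees, through arguments that do not extend to projections.

## References

- D. Avis, D. Bremner, H. R. Tiwary, O. Watanabe. Polynomial size linear programs for problems in P. *Discrete Appl. Math.*, 2019.
- L. Babai, L. Fortnow, C. Lund. Non-deterministic exponential time has two-prover interactive protocols. *Comput. Complexity*, 1991.
- S. Banerjee, K. Balasubramanian, P. Ghosal. Improved finite-particle convergence rates for Stein variational gradient descent. arXiv:2409.08469, 2024.
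- I. Bárány, Z. Füredi. Computing the volume is difficult. *Discrete Comput. Geom.*, 1987.
- A. Barvinok. Computing Gaussian and exponential integrals in $\mathbb R^n$. arXiv:2606.23556, 2026.
- A. Barvinok, M. Rudelson. A quick estimate for the volume of a polyhedron. arXiv:2112.06322, 2021.
- T. Cui, S. Liu, X. T. Tong. Stein's method for marginals on large graphical models. arXiv:2410.11771, 2024.
- M. Dyer, A. Frieze, R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *J. ACM*, 1991.
- G. Elekes. A geometric inequality and the complexity of computing volume. *Discrete Comput. Geom.*, 1986.
- J. Feldman, M. Wainwright, D. Karger. Using linear programming to decode binary linear codes. *IEEE Trans. Inf. Theory*, 2005.
- P. Gemmell, M. Sudan. Highly resilient correctors for polynomials. *Inf. Process. Lett.*, 1992.
- O. Goldreich. In a world of P = BPP. In *Studies in Complexity and Cryptography*, 2011.
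- J. Gorham, L. Mackey. Measuring sample quality with Stein's method. *NeurIPS*, 2015.
- J. Gorham, L. Mackey. Measuring sample quality with kernels. *ICML*, 2017.
- K. Gunluk. Deterministic volume estimation of truncated hypercubes. arXiv:2605.19809, 2026.
- P. Hrubeš. On ε-sensitive monotone computations. *Comput. Complexity*, 2020.
- R. Impagliazzo, V. Kabanets, A. Wigderson. In search of an easy witness: exponential time vs. probabilistic polynomial time. *J. Comput. Syst. Sci.*, 2002.
- R. Impagliazzo, A. Wigderson. P = BPP if E requires exponential circuits. *STOC*, 1997.
- V. Kabanets, R. Impagliazzo. Derandomizing polynomial identity tests means proving circuit lower bounds. *Comput. Complexity*, 2004.
- A. Kitaev, A. Shen, M. Vyalyi. *Classical and Quantum Computation*. AMS, 2002.
- Q. Liu, D. Wang. Stein variational gradient descent. *NeurIPS*, 2016.
- L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 2007.
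- J. Shi, C. Liu, L. Mackey. Sampling with mirrored Stein operators. *ICLR*, 2022.
- J. Shi, L. Mackey. A finite-particle convergence rate for Stein variational gradient descent. *NeurIPS*, 2023.
- D. Spielman. Highly fault-tolerant parallel computation. *FOCS*, 1996.

## A Proofs

### A.1 Proof of Theorem 1: Error-tolerant lift

We work with bits in $\{0,1\}$. The substitution $(y,o)\mapsto(2y-1,2o-1)$ then gives the stated form.

**Encoding the wires.** Number the wires $1,\dots,S$, with the inputs first and the output last. Wire $t>r$ applies a gate $g_t$ to earlier wires $a_t$ and $b_t$. Let $\mathrm{val}_t(z)$ be the value of wire $t$ on input $z$.

Put $m=\lceil\log_2S\rceil$, and choose a prime field $\mathbb F$ with $4mS\le|\mathbb F|\le8mS$. Extend each $g_t$ arbitrarily to a map $\mathbb F^2\to\mathbb F$. Give the wires distinct addresses $[t]\in\{0,1\}^m$. Let $\chi_t$ be the multilinear polynomial that equals $1$ at $[t]$ and $0$ elsewhere on $\{0,1\}^m$. Define
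$$F_t^z(x)=\sum_{j\le t}\mathrm{val}_j(z)\chi_j(x),\qquad x\in\mathbb F^m.$$
This polynomial has degree at most $m$, and $F_t^z([j])=\mathrm{val}_j(z)$ for $j\le t$. For $t>r$,
$$F_t^z(x)=F_{t-1}^z(x)+g_t\big(F_{t-1}^z([a_t]),F_{t-1}^z([b_t])\big)\chi_t(x). \tag{3}$$

**The program.** Its variables are $y\in[0,1]^r$, the output $o$, probability vectors $\mu_{t,x}$ on $\mathbb F$ for $0\le t\le S$ and $x\in\mathbb F^m$, and the probability vectors $\nu_{t,x}$ below. We require that each $\mu_{0,x}$ be the point mass at $0$ and that $o=\mu_{S,[S]}(1)$.

For an input wire $t\le r$, the vector $\nu_{t,x}$ is the law of a pair $(\xi,\beta)\in\mathbb F\times\{0,1\}$, subject to
$$\xi\sim\mu_{t-1,x},\qquad\Pr(\beta=1)=y_t,\qquad\xi+\beta\chi_t(x)\sim\mu_{t,x}.$$

For a gate $t>r$, let $\Gamma:\mathbb F\to\mathbb F^m$ be the curve of degree at most two with $\Gamma(0)=x$, $\Gamma(1)=[a_t]$ and $\Gamma(2)=[b_t]$. The vector $\nu_{t,x}$ is the law of a univariate polynomial $\pi$ over $\mathbb F$ of degree at most $2m$, subject to
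$$\pi(s)\sim\mu_{t-1,\Gamma(s)}\ \text{ for all }s\in\mathbb F,\qquad\pi(0)+g_t(\pi(1),\pi(2))\chi_t(x)\sim\mu_{t,x}.$$

Each of these conditions is a system of linear equations in the probability vectors. There are $O(S|\mathbb F|^{3m+1})=S^{O(\log S)}$ variables and constraints, and they can be listed in time $S^{O(\log S)}$.

**Property 1.** Set $y=z$ and take every distribution to be a point mass. Place $\mu_{t,x}$ at $F_t^z(x)$. Place $\nu_{t,x}$ at $(F_{t-1}^z(x),z_t)$ for an input wire and at $F_{t-1}^z\circ\Gamma$ for a gate. By (3), all constraints hold, and $o=\mathrm{val}_S(z)$.

**Property 2.** Fix any feasible point and any $z$. Let
$$E_t=\max_{x\in\mathbb F^m}\big(1-\mu_{t,x}(F_t^z(x))\big),$$
so that $E_0=0$. For an input wire, a union bound gives $E_t\le E_{t-1}+|y_t-z_t|$. Thus $E_r\le\|y-z\|_1$.

For a gate, fix $x$ and let $\pi^*=F_{t-1}^z\circ\Gamma$, which has degree at most $2m$. Any other polynomial of degree at most $2m$ agrees with $\pi^*$ at no more than $2m$ points. Therefore
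$$\Big(1-\frac{2m}{|\mathbb F|}\Big)\Pr(\pi\ne\pi^*)\le\frac1{|\mathbb F|}\sum_{s\in\mathbb F}\Pr\big(\pi(s)\ne\pi^*(s)\big)\le E_{t-1}.$$
When $\pi=\pi^*$, the value passed to $\mu_{t,x}$ is $F_t^z(x)$, by (3). Hence $E_t\le(1-\frac1{2S})^{-1}E_{t-1}$. Since $(1-\frac1{2S})^S\ge\frac12$, we conclude that
$$|o-\mathrm{val}_S(z)|\le E_S\le2\|y-z\|_1.\qquad\blacksquare$$

### A.2 Proof of Proposition 2: Explicit encodings

**Circuits.** Take $c=1/(400r)$ and $H_\pm(x)=h(x,\pm c)/(2r)$. By (2), this is an encoding with the stated $b$ and with $\delta=c/(2r)$.

Write $P=\{\zeta:A\zeta\le a\}$. It is nonempty and bounded. By linear programming duality, $h(x,\pm c)\le t$ holds exactly when some $\lambda\ge0$ satisfies
$$A^\top\lambda=(x,\pm c,0),\qquad a^\top\lambda\le t.$$
Together with the cube constraints on $x$, this describes each epigraph as a projection of a polyhedron.

**Branching programs.** Given $x\in[-1,1]^r$, run the program with each read of bit $i$ replaced by the majority of $k$ fresh random signs of mean $x_i$. Choose an odd $k=O(r^2\log 2S)$ such that
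$$S\exp\Big(-\frac{k}{2(200r)^2}\Big)\le\frac1{400}.$$
Let $U(x)$ be the probability of reaching a sink labeled $+1$. Hoeffding's inequality and a union bound give
$$\Big|U(x)-\frac{1+f(\operatorname{sign}x)}2\Big|\le\frac1{400}\qquad\text{if }\min_i|x_i|\ge\frac1{200r}. \tag{4}$$

If we record the current node, the number of signs drawn and their sum, this process is an acyclic Markov chain with $n=\mathrm{poly}(S)$ states. Let $T(x)_{ji}$ be the probability of moving from $i$ to $j$, with zero columns at the sinks. Then
$$B(x)\triangleq I-T(x)=B_0+\sum_ix_iB_i$$
is affine in $x$, and $(B(x)^{-1})_{ji}$ is the probability of visiting $j$ from $i$.

Let $e$ indicate the start state and $\omega$ the sinks labeled $+1$. Then $U=\omega^\top B^{-1}e$, and both $B^{-1}e$ and $B^{-\top}\omega$ have entries in $[0,1]$.

We penalize deviations from the chain's history quadratically, in the manner of the clock construction of Kitaev et al. (2002). With $\Lambda=100n$ and $\eta=1/(400n)$, define
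$$s(x)=\sup_{v\in\mathbb R^n}\frac{\omega^\top v-\Lambda\|B(x)v-e\|_2^2}{1+\eta\|v\|_2^2}.$$
Choosing $v=B^{-1}e$ gives $s\ge U-\eta n$. For any $v$, put $\Delta=Bv-e$. The numerator equals
$$U+(B^{-\top}\omega)^\top\Delta-\Lambda\|\Delta\|_2^2\le U+\frac n{4\Lambda}.$$
This bound is nonnegative and the denominator is at least one. Hence $|s-U|\le1/400$ on the cube.

Choose an integer $M=\mathrm{poly}(S)$ with $M\ge25$ and $M\eta>\Lambda\sum_{i\ge1}\|B_i\|_F^2$. Set
$$H_+(x)=\frac{M\|x\|_2^2+s(x)-1/2}{2Mr}.$$
This has the stated $b$, with $\delta=1/(4Mr)$ and $e_+=2s-1$. By (4), it meets the bounds in Definition 1.

It remains to describe the epigraph. By homogeneity and continuity, $t\ge M\|x\|_2^2+s(x)$ holds exactly when
$$\Lambda\|B(x)v-\tau e\|_2^2-\tau\,\omega^\top v+(t-M\|x\|_2^2)(\tau^2+\eta\|v\|_2^2)\ge0\quad\text{for all }(v,\tau).$$
The matrix of this quadratic form is $G(x,t)-X^\top WX$. Here $G$ is affine, $X=x\otimes I_{n+1}$, and $W$ is the matrix of the form
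$$(v_i,\tau_i)_{i\le r}\ \mapsto\ M\sum_i(\tau_i^2+\eta\|v_i\|_2^2)-\Lambda\Big\|\sum_iB_iv_i\Big\|_2^2.$$
Cauchy–Schwarz and the choice of $M$ give $W\succ0$. By the Schur complement, the condition is the linear matrix inequality
$$\begin{pmatrix}G(x,t)&X^\top\\X&W^{-1}\end{pmatrix}\succeq0.$$
After adding the cube constraints as diagonal blocks, we see that the epigraph of $H_+$ is a spectrahedron. In particular, $H_+$ is convex. Exchanging the sink labels gives $H_-$. $\blacksquare$

### A.3 Proof of Theorem 3: Reduction

Take the appropriate encoding from Proposition 2, and define
$$K=\{(x,t)\in[-1,1]^r\times\mathbb R:\ H_+(x)-2\le t\le2-H_-(x)\},$$
$$K'=\{(x,t)\in[-1,1]^r\times\mathbb R:\ |t|\le2-H_-(x)\}.$$
Both sets have the same type of description as the epigraphs. Both contain $[-1,1]^{r+1}$ and lie in $[-3,3]^{r+1}$. Put $L=2-b\in[3/2,2]$.

Let $x$ be either uniform on the cube or standard Gaussian conditioned on the cube. In both cases $\operatorname{sign}x$ is uniform and independent of $L(x)$, and each coordinate has density at most $0.6$. So $\min_i|x_i|<1/(200r)$ has probability at most $0.006$, and
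$$\mathbb E|e_\pm(x)\mp f(\operatorname{sign}x)|\le0.01+3(0.006)<0.03. \tag{5}$$

**The mean of one block.** Let $\varphi$ be the standard normal density, and let $x$ be the conditioned Gaussian. Integrating $t\varphi(t)$ over each fiber gives
$$\mathbb E_{p_K}[t]=Z^{-1}\,\mathbb E\big[\varphi(L-\delta e_+)-\varphi(L-\delta e_-)\big],$$
where $Z\in(0,1]$ is the average Gaussian measure of a fiber.

Since $|\varphi'|\le1/4$, (5) shows that replacing $e_\pm$ by $\pm f(\operatorname{sign}x)$ changes the expectation by at most $0.015\,\delta$. After this replacement, the expectation is
$$\bar f\cdot\mathbb E[\varphi(L-\delta)-\varphi(L+\delta)].$$
The second factor is at least $\delta/5$, because $-\varphi'\ge1/10$ on $[1.49,2.01]$. Therefore
$$\sigma\,\mathbb E_{p_K}[t]\ge\frac\delta{15}-0.015\,\delta\ge\frac\delta{20}. \tag{6}$$

**The volume of one block.** Let $x$ be uniform, and put $v_1=2^{r+1}\mathbb EL$. This is an explicit rational number, since $\mathbb Eb$ is $1/4$ or $1/6$. We have
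$$\frac{\operatorname{vol}K'}{v_1}=1-\delta\,\frac{\mathbb Ee_-}{\mathbb EL}.$$
By (5), $-\sigma\mathbb Ee_-\ge0.3$. Hence $\sigma(\operatorname{vol}K'/v_1-1)\ge0.15\,\delta$, and so
$$\sigma\log(\operatorname{vol}K'/v_1)\ge\delta/20. \tag{7}$$

**Amplification.** Choose an integer $k=(r/\delta)^{O(1/\gamma)}$ with $k^{2\gamma}>20(r+1)/\delta$, and put $d=k^2(r+1)$.

Let $\Theta'$ be the product of $k^2$ copies of $K'$, and let $v_0=v_1^{k^2}$. By (7),
$$\sigma\log\frac{\operatorname{vol}\Theta'}{v_0}\ge\frac{k^2\delta}{20}>k^{2-2\gamma}(r+1)\ge d^{1-\gamma}.$$

In the product of $k^2$ copies of $K$, let $v$ be the unit vector with entry $1/k$ in each $t$-coordinate and zeros elsewhere. The Householder reflection that exchanges $v$ with the first basis vector is rational and preserves the standard Gaussian. Let $\Theta$ be the image of the product under this reflection. By (6),
$$\sigma\,\mathbb E_{p_\Theta}[\theta_1]\ge\frac{k\delta}{20}>k^{1-2\gamma}(r+1)\ge d^{1/2-\gamma}.$$

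Both bodies lie between the centered balls of radii $1$ and $3\sqrt d$. Products and rational reflections preserve both types of description at polynomial cost. For circuits, $\delta=1/(800r^2)$ gives the stated bound on $d$. $\blacksquare$

### A.4 Proof of Theorem 4: Completeness of deterministic sampling

Taking $\epsilon=1/2$ shows that (b) implies (c) and that (d) implies (e). By Theorem 3, each of (c) and (e) implies (a): compare the estimate with $0$ or with $v_0$.

**(f) implies (a).** Take $P$ from Theorem 1, and put $c=1/(400r)$ and $\tau=c/(200(J+1))$. The polytope
$$Q=\{(y,\,cs,\,\tau o,\,\tau u):\ (y,o,u)\in P,\ 0\le s\le1+o\}$$
is given by explicit inequalities, since all its variables are coordinates. Write $g_0^+=\max(g_0,0)$. The support function of $Q$ at $(g,g_0,g')$ is within $\tau\|g'\|_1$ of $cg_0^++h(g,cg_0^+)$.

By (2), $h(g,cg_0^+)$ differs from $\|g\|_1+cg_0^+f(\operatorname{sign}g)$ by at most $2cg_0^+$. The two are equal except on an event of probability at most $2rcg_0^+$ given $g_0$. Taking expectations,
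$$\Big|w(Q)-r\sqrt{2/\pi}-\frac{c(1+\bar f)}{\sqrt{2\pi}}\Big|\le2rc^2+\tau(J+1)=\frac c{100}.$$
The widths in the two cases of GAP thus lie in known intervals more than $c/5$ apart. Since $w(Q)\le2r$, accuracy $\epsilon=c/(40r)$ distinguishes them.

**(a) implies (b), (d) and (f).** By Lemma 7, it suffices to give randomized polynomial-time algorithms. We use the distance $\rho$ for particle sets and the absolute log-ratio for positive numbers. Problem (d) is covered by (F1).

For (b), each coordinate marginal of $p_\Theta$ is $1$-strongly log-concave. Let $F$ be its distribution function. The empirical measure of $n$ independent draws has expected $W_1$ error at most
$$n^{-1/2}\int\sqrt{F(1-F)}=O(n^{-1/2}),$$
by sub-Gaussian tails. The error is an $n^{-1/2}$-Lipschitz function of the draws. Gaussian concentration and a union bound over coordinates show that $n=O(\epsilon^{-2}\log2d)$ draws give $\rho\le\epsilon/2$ with probability $0.995$.

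Generate these draws by (F2) with a sufficiently small inverse-polynomial $\eta$. Divide each by $1+\eta$, and replace any point still outside $\Theta$ by $0$. Since $\Theta$ contains the unit ball, no point within $\eta$ of $\Theta$ is replaced. The resulting set has error at most $\epsilon$ with probability $0.99$.

For (f), the case of a single point is trivial. Otherwise let $R>0$ be the diameter of $Q$. The function $g\mapsto\max_{v,v'\in Q}g^\top(v-v')$ is computable by linear programming. It is $R$-Lipschitz, so its variance is at most $R^2$. Its mean is $2w(Q)\ge R\sqrt{2/\pi}$. An average over $O(\epsilon^{-2})$ Gaussian draws, generated to polynomial precision, therefore suffices. $\blacksquare$

### A.5 Proofs of Theorem 5 and Corollary 6

**Theorem 5.** Statement 2 implies statement 3 because $1/N\le d^{1/2-\gamma}$.

Assume statement 3. Given a circuit, build $\Theta$ by Theorem 3, and guess a particle set $q$ and an auxiliary string. Accept if the test accepts and $\mathbb E_q[\theta_1]>0$. Some guess passes the test, and every guess that passes has $\operatorname{sign}\mathbb E_q[\theta_1]=\operatorname{sign}\bar f$. This proves statement 1.

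Assume statement 1. The randomized algorithm in App. A.4 produces a set $q'$ with $\rho(q',p_\Theta)\le1/(4N)$ with probability $0.99$. Its outputs have bit length bounded by a fixed polynomial in $N$, and our test rejects any longer $q$. Otherwise it builds a circuit that generates $q'$ from its input bits and outputs $+1$ exactly when $\rho(q,q')\le1/(2N)$.

- If $\rho(q,p_\Theta)\le1/(4N)$, this circuit has $\bar f\ge0.98$.
- If $\rho(q,p_\Theta)>1/N$, it has $\bar f\le-0.98$.

The test runs the nondeterministic algorithm for GAP on this circuit, stopping at its time bound, and takes its choices from the auxiliary string. It never accepts a set with error above $1/N$. It accepts each accurate output of the randomized algorithm with a suitable string. This proves statement 2.

For the last assertion, the domains in Theorem 3 have $d\le\mathrm{poly}(S)$ and $N\le S^{O(\log S)}$. Each hypothesis therefore gives a nondeterministic algorithm for GAP with running time $2^{S^{o(1)}}$. Guessing Merlin's message and applying this algorithm to Arthur's verification circuit gives $\mathsf{MA}\subseteq\mathsf{NTIME}(2^n)$. If $\mathsf{NEXP}\subseteq\mathsf{P/poly}$, then (F3) gives $\mathsf{NEXP}\subseteq\mathsf{NTIME}(2^n)$. This contradicts the nondeterministic time hierarchy theorem. $\blacksquare$

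**Corollary 6.** Choose a rational, inverse quasi-polynomial $\epsilon$ with
$$\exp(C\log^CN)(3\epsilon)^\alpha\le1.$$
The test first checks that $q$ obeys the bit-length bound in condition 2. It checks that each particle is interior by maximizing a feasible step in each signed coordinate direction, which is a linear program. It then estimates $D_\Theta(q)$ within $\epsilon$ and accepts if the estimate is at most $2\epsilon$.

By attainability, some set is accepted. By control, every accepted set has $\rho(q,p_\Theta)\le1\le d^{1/2-\gamma}$. Theorem 5 now applies. $\blacksquare$

## B Lemmas

The following is a form of the search-to-decision argument of Goldreich (2011). We include its proof for completeness.

**Lemma 7.** *Suppose GAP has an efficient deterministic algorithm. Let $\mathcal A$ be a randomized polynomial-time algorithm whose output lies, with probability at least $0.99$, within $\epsilon$ of a target in some pseudometric. Suppose one can decide in polynomial time whether two outputs are within $2\epsilon$ of each other. Then an efficient deterministic algorithm finds an output of $\mathcal A$ within $3\epsilon$ of the target.*

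**Proof.** We first estimate the acceptance probability of any circuit within $2\eta$. For each integer $0\le j\le1/\eta$, form the circuit that makes $O(\eta^{-2})$ independent trials and tests whether the accepted fraction is at least $j\eta$. By Hoeffding's inequality, the algorithm for GAP correctly compares the acceptance probability with $j\eta$ unless the two are within $\eta$. The largest threshold that receives a positive answer is the required estimate.

Now let $\mathcal A$ use $\ell$ random bits. Consider the circuit that takes two seeds $(\omega,\omega')$ and accepts when the corresponding outputs are within $2\epsilon$. It accepts with probability at least $0.98$.

Set $\eta=1/(100\ell)$. Fix the bits of $\omega$ in turn, each time choosing the value with the larger estimated acceptance probability. Each choice lowers the true probability by at most $4\eta$. For the final $\omega$, at least $94\%$ of the seeds $\omega'$ are accepted. One of these seeds gives an output within $\epsilon$ of the target, so $\mathcal A(\omega)$ is within $3\epsilon$ of the target. $\blacksquare$
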